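# Nonconvex approximations and their minors: calculus, solvability and multiplier rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a nonconvex first-order approximation says beyond its convex hull, in finite dimensional spaces. Suppose a multifunction has a connected graph over each segment and a compact strong approximation of zero length, for instance a finite one. We show that this approximation contains almost all Jacobians of a Lipschitz directional derivative, so that a least such approximation exists. For these approximations, for the limiting Jacobians of Lipschitz mappings, and for all sets obtained from them by the sum, Cartesian product and chain rules, we prove a multiplier rule under cone constraints and continuous equality constraints. Unless the equality constraints are degenerate, one multiplier and one system of weights give mean zero to the gradient of the Lagrangian and to every minor having this gradient as a row. No further identity of this form is valid, and zero length cannot be replaced by finite length. The equality constraints are handled by extending the open mapping theorem for coherently oriented systems to underdetermined ones.

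**Keywords:** First-order approximations, polyconvex hull, coherent orientation, open mapping theorem, multivalued vector optimization, weak efficiency, multiplier rules

**Mathematics Subject Classification:** 49J52, 90C46, 90C29, 47H11

## 1. Introduction

An approximation of a mapping, in the sense of [1, 12], is a set of linear mappings that reproduces its increments to first order. Approximations were applied to vector optimization in [13]. For multifunctions, Khanh and Tung [14] gave calculus rules and optimality conditions under inequality constraints. A distinctive feature of their calculus is that no convex hull is ever taken, so finite approximations remain finite. However, their multipliers depend on the direction, and equality constraints are not treated. The usual way to remove both limitations is to pass to the convex hull, as is done for generalized Jacobians in [4, 18]. This discards the information that the calculus has preserved.

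Our aim is to recover this information by taking the convex hull only after listing all the minors of each matrix. Consider a weak solution of a finite dimensional problem whose equality constraints are continuous and nondegenerate. We obtain a multiplier $\lambda$, elements $L_j$ of the approximation and convex weights $\alpha_j$ such that

$$\sum_j\alpha_j\,(\lambda L_j)\wedge(\xi_1L_j)\wedge\dots\wedge(\xi_kL_j)=0 \tag{1.1}$$

for all $k\ge0$ and all linear functionals $\xi_1,\dots,\xi_k$. The case $k=0$ is the convexified rule. The rule (1.1) applies to compact strong approximations of zero length, under a connectedness assumption weaker than continuity. It also applies to sets of limiting Jacobians, and to all sets built from these two kinds by sums, Cartesian products and compositions. It can fail for approximations of finite length. We prove that no other identity can be added to it.

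For the equality constraints we show that a continuous system with such an approximation is open at the reference point whenever the vectors of maximal minors lie in an open half-space. For square systems this is coherent orientation. It is well studied for piecewise smooth mappings [20], for mappings with approximations throughout a neighborhood [7], and for mappings of bounded distortion [15, 19]. An underdetermined system satisfying our condition need not have a coherently oriented square restriction (Example 3.3). Earlier open mapping theorems with information at a single point include [8], for Fréchet derivatives, and those for the generalized differential quotients discussed in [21]. For Lipschitz data, (1.1) strengthens the rule with Clarke's Jacobian. It does not strengthen the coderivative rule of [17], which uses more than the set of limiting Jacobians.

Several tools come from other fields. Polyconvexity is due to Ball [3]. Closed forms that are positive on tangent planes are the basis of calibrated geometry [9]. The bounded variation of slices, used in Proposition 3.1, is an idea of [2, 11]. Proposition 4.1 combines the penalization of [4, 17] with a truncation familiar for mappings of finite distortion [10].

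The paper is organized as follows. The rest of this section contains notation and known facts. Section 2 treats approximations of zero length and calculus rules. Section 3 deals with the solvability of equations. The multiplier rule and its maximality are proved in Section 4.

Except in Corollary 4.3, $X=\mathbb R^n$, and $Y$, $Z$, $W$ are Euclidean spaces. We write $B(a,r)$ for an open ball, $\mathrm{co}$ for the convex hull, $g'$ for the Jacobian of $g$, and $\mathcal H^s$ for Hausdorff measure. A set has *zero length* if its $\mathcal H^1$-measure is zero. The contingent cone $T(\Omega,x_0)$ consists of the limits of sequences $u_k$ with $x_0+t_ku_k\in\Omega$ for some $t_k\to0^+$. Multifunctions have nonempty values near the reference point.

**Definition 1.1.** Let $F:X\to2^Y$ and $F(x_0)=\{y_0\}$.

(i) (See [14].) A set $A\subseteq L(X,Y)$ is a *strong approximation* of $F$ at $(x_0,y_0)$ if
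$$\sup_{y\in F(x)}\mathrm{dist}\big(y-y_0,\,A(x-x_0)\big)=o(\|x-x_0\|).$$
For single-valued mappings the word "strong" is omitted.

(ii) $F$ is *connected on segments* if $\{(x,y):x\in I,\ y\in F(x)\}$ is connected for each closed segment $I$, possibly a point, in some neighborhood of $x_0$.

Property (ii) holds for mappings that are continuous on segments, and for upper semicontinuous multifunctions with compact connected values.

Let $\Lambda Y^*$ be the exterior algebra of $Y^*$. For $L\in L(X,Y)$, define the linear mapping $L^\#:\Lambda Y^*\to\Lambda X^*$ by
$$L^\#1=1,\qquad L^\#(\xi_1\wedge\dots\wedge\xi_k)=(\xi_1L)\wedge\dots\wedge(\xi_kL).$$
Its entries are the minors of $L$. For compact $A\subseteq L(X,Y)$, put
$$A^\wedge=\mathrm{co}\{L^\#:L\in A\},\qquad A^{\rm pc}=\{L:L^\#\in A^\wedge\}.$$
Thus $A^{\rm pc}$ is the polyconvex hull of $A$. If $A_\delta$ is the closed $\delta$-neighborhood of $A$, then $\bigcap_{\delta>0}(A_\delta)^\wedge=A^\wedge$.

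We use the following known facts.

**(F1)** If mappings $g_k$ with a common Lipschitz constant converge uniformly to $g$ on a ball, then $(g_k')^\#\to(g')^\#$ weakly* in $L^\infty$ [5, Chapter 8]. Hence the condition "$g_k'\in A^{\rm pc}$ a.e." passes to the limit.

**(F2)** If $v_1,\dots,v_n$ are Lipschitz functions on $\mathbb R^n$ and one of them has compact support, then $\int dv_1\wedge\dots\wedge dv_n=0$. This follows from Stokes' theorem by mollification.

**(F3)** Let $V\subseteq\mathbb R^q$ be an open ball and $g:\mathrm{cl}V\to\mathbb R^q$ be Lipschitz. Let $\rho$ be smooth, with integral one, and supported in a ball about $0$ that misses $g(\partial V)$. Then $\int_V\rho(g)\det g'=\deg(g,V,0)$; see [6].

**(F4)** A real function of a matrix which is affine on every line with a rank-one direction is a constant plus a linear combination of minors [5, Theorem 5.20].

## 2. Nonconvex approximations and their calculus

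For $t>0$, set $F_t(u)=t^{-1}(F(x_0+tu)-y_0)$.

**Definition 2.1.** (i) A mapping $g:X\to Y$ is the *tangent mapping* of $F$ at $(x_0,y_0)$ along $t_k\to0^+$ if, for every $R>0$,
$$\sup\{\|y-g(u)\|:\ \|u\|\le R,\ y\in F_{t_k}(u)\}\to0.$$

(ii) A compact set $A\subseteq L(X,Y)$ is a *polyconvex approximation* of $F$ at $(x_0,y_0)$ if every sequence $t_k\to0^+$ has a subsequence along which $F$ has a Lipschitz tangent mapping $g$ with $g'\in A^{\rm pc}$ a.e.

Adding a remainder of order $o(\|x-x_0\|)$ does not change tangent mappings. For a Lipschitz mapping $f$, let $\partial_Bf(x_0)$ be the set of limits of $f'(x_k)$ as $x_k\to x_0$ through points of differentiability.

**Proposition 2.2.** *If $f$ is Lipschitz near $x_0$, then $\partial_Bf(x_0)$ is a polyconvex approximation of $f$ at $x_0$.*

**Proof.** Put $A=\partial_Bf(x_0)$. For all $R,\delta>0$ and all small $t$, we have $f_t'\in A_\delta$ a.e. on $B(0,R)$. Apply the Arzelà–Ascoli theorem and (F1), and let $\delta\to0$. □

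In the next theorem no Lipschitz or differentiability property is assumed.

**Theorem 2.3.** (Approximations of Zero Length). *Let $F$ be connected on segments, and let $A$ be a compact strong approximation of $F$ at $(x_0,y_0)$ with $\mathcal H^1(A)=0$.*

(i) *$F$ has the same tangent mapping $g$ along all sequences. It is positively homogeneous and Lipschitz, and $g'\in A$ a.e. In particular, $A$ is a polyconvex approximation.*

(ii) *The essential range of $g'$ is the least compact strong approximation of zero length of $F$ at $(x_0,y_0)$.*

**Proof.** Take $x_0=0$, $y_0=0$, and put $\ell=\max_{L\in A}\|L\|$. Given $\epsilon>0$, cover $A$ by finitely many balls $B(L_i,r_i)$ with $L_i\in A$, $r_i>0$ and $\sum r_i<\epsilon$. For all small $t$, the graph of $F_t$ over the closed unit ball lies in the union of the closed cones
$$K_i=\{(u,y):\|y-L_iu\|\le2r_i\|u\|\}.$$

*Step 1: existence of $g$.* For $\|u\|=1$, the set $\bigcup_{0<s\le t}F_s(u)$ is connected. It is covered by the closed balls with centers $L_iu$ and radii $2r_i$. Projecting onto lines shows that its diameter is at most $4\epsilon$. These sets therefore shrink to a point $g(u)$ as $t\to0$, uniformly in $u$. Extend $g$ by positive homogeneity. It is the tangent mapping along every sequence. Since $A$ is compact,
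$$g(u)\in Au\quad\text{for all }u. \tag{2.1}$$

*Step 2: $g$ is Lipschitz.* Fix $u\ne v$ in the unit ball and a unit functional $\xi$. Let
$$\Gamma=\{(s,y):0\le s\le1,\ y\in F_t(u+s(v-u))\},\qquad p(s,y)=\langle\xi,y\rangle-\ell\|v-u\|s.$$
Suppose that $(s,y),(s',y')\in\mathrm{cl}\Gamma$ correspond to points of the same cone $K_i$, and that $s\le s'$. Since $\|L_i\|\le\ell$,
$$p(s',y')-p(s,y)\le4r_i. \tag{2.2}$$

Take $(0,y^0),(1,y^1)\in\Gamma$ and suppose that $p(0,y^0)<p(1,y^1)$. For each $c$ between these two numbers, choose $(s_c,y_c)$ in the compact set $\mathrm{cl}\Gamma$ with $p(s_c,y_c)=c$ and with $s_c$ as small as possible.

If $c<c'$, then $p>c$ at points of $\Gamma$ arbitrarily close to $(s_{c'},y_{c'})$. The part of $\Gamma$ over each interval $[0,s]$ is connected and contains $(0,y^0)$. Hence $s_c\le s_{c'}$. By (2.2), the levels $c$ whose chosen points correspond to $K_i$ form a set of diameter at most $4r_i$. Consequently,
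$$p(1,y^1)-p(0,y^0)\le4\epsilon,$$
an inequality which is trivial if its left side is not positive. Letting $t\to0$ and then $\epsilon\to0$ gives $\langle\xi,g(v)-g(u)\rangle\le\ell\|v-u\|$. By homogeneity, $g$ is $\ell$-Lipschitz on $X$.

*Step 3: $g'\in A$ a.e.* Fix a line $a+se_j$ parallel to a coordinate axis, and an index $i$. Put $\gamma(s)=g_i(a+se_j)$ and $\gamma_L(s)=(L(a+se_j))_i$. Let $E$ be the set of points $s$ at which $\gamma$ is differentiable and for which there is $L_s\in A$ with
$$\gamma_{L_s}(s)=\gamma(s),\qquad\gamma_{L_s}'(s)\ne\gamma'(s).$$
Fix one such $L_s$ for each $s\in E$. Then $E$ is the union of the sets
$$E_k=\{s\in E:\ |s|\le k,\ \ |\gamma(s')-\gamma_{L_s}(s')|\ge|s'-s|/k\ \text{ whenever }|s'-s|\le1/k\}.$$
For $s,s'\in E_k$ with $|s-s'|\le1/k$, we have
$$|s-s'|\le k|\gamma_{L_{s'}}(s')-\gamma_{L_s}(s')|\le k(\|a\|+k)\|L_{s'}-L_s\|.$$
So every part of $E_k$ of diameter at most $1/k$ is a Lipschitz image of a subset of $A$. Therefore $E$ is null.

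The maximum and the minimum of the entry $L_{ij}$ over $\{L\in A:Lu=g(u)\}$ are semicontinuous functions of $u$, hence measurable. By Fubini's theorem, both equal $\partial_jg_i(u)$ for a.e. $u$. Together with (2.1), this proves (i).

*Step 4.* The essential range $A_0$ of $g'$ is a compact subset of $A$ and does not depend on $A$. Homogeneity gives $g(u)=g'(u)u\in A_0u$ for a.e. $u$. By continuity and compactness, $g(u)\in A_0u$ for all $u$. Thus $A_0$ is a strong approximation, and (ii) follows. □

Part (ii) establishes the intersection rule stated in [14, Proposition 2.6(ii)] for compact strong approximations of zero length, provided the intersection of the multifunctions is connected on segments. Some restriction is necessary in that rule, as the following example shows.

**Example 2.4.** Let $f(x_1,x_2)=(|x_1|,x_2)$. Since $\|f(x)\|=\|x\|$, the rotation group $SO(2)$ is an approximation of $f$ at $0$. It is compact and has finite length. Another approximation is $\{I,\mathrm{diag}(-1,1)\}$, but their intersection $\{I\}$ is not one. Moreover, $SO(2)$ is not a polyconvex approximation. Indeed, the determinant equals $1$ on its polyconvex hull, whereas $\det f'=-1$ on a half-plane.

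**Proposition 2.5.** (Calculus Rules). *Let $A_F$ be a polyconvex approximation of $F:X\to2^Y$ at $(x_0,y_0)$.*

(i) *If $A_G$ is a polyconvex approximation of $G:X\to2^Z$ at $(x_0,z_0)$, then $A_F\times A_G$ is one of $F\times G$ at $(x_0,(y_0,z_0))$. If $Y=Z$, then $A_F+A_G$ is one of $F+G$ at $(x_0,y_0+z_0)$.*

(ii) *If $A_G$ is a polyconvex approximation of $G:Y\to2^Z$ at $(y_0,z_0)$, then $A_G\circ A_F$ is one of $G\circ F$ at $(x_0,z_0)$.*

**Proof.** The identities
$$(L,P)^\#(\eta\wedge\zeta)=L^\#\eta\wedge P^\#\zeta,\qquad(PL)^\#=L^\#P^\#,$$
where $\eta\in\Lambda Y^*$ and $\zeta\in\Lambda Z^*$, are bilinear in $(L^\#,P^\#)$. Hence
$$A_F^{\rm pc}\times A_G^{\rm pc}\subseteq(A_F\times A_G)^{\rm pc},\qquad A_G^{\rm pc}\circ A_F^{\rm pc}\subseteq(A_G\circ A_F)^{\rm pc}.$$
Let $f$ and $g$ be tangent mappings of $F$ and $G$ along a common subsequence. The first inclusion, applied to $(f,g)$, gives the product rule.

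In (ii), $(G\circ F)_t=G_t\circ F_t$, so the tangent mapping is $g\circ f$. By Fubini's theorem, almost every $y$ has the following property: for a.e. $u$, the Jacobian $g'(f(u)+y)$ exists and belongs to $A_G^{\rm pc}$. For such $y$, the Jacobian of $g(f(\cdot)+y)$ lies in $(A_G\circ A_F)^{\rm pc}$ a.e. Let $y\to0$ and apply (F1). Finally, the sum rule follows by composing the product with addition. □

## 3. Solvability of equality constraints

The main difficulty with equality constraints is to pass from zeros of a tangent mapping to zeros of the mapping itself. The next proposition makes this possible.

**Proposition 3.1.** *Let $1\le q\le n$ and let $g:\mathbb R^n\to\mathbb R^q$ be Lipschitz. Let $\omega$ be a linear combination of forms $dv_1\wedge\dots\wedge dv_{n-q}$, with all $v_i$ Lipschitz on $\mathbb R^n$ (a constant if $n=q$). Assume that*
$$dg_1\wedge\dots\wedge dg_q\wedge\omega=J\,dx,\qquad J\ge1\ \text{ a.e.}$$
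*Put $\Sigma=g^{-1}(0)$.*

(i) *There is $\kappa\ge1$ such that, for all $b\in\Sigma$ and $r>0$,*
$$\kappa^{-1}r^{n-q}\le\mathcal H^{n-q}(\Sigma\cap B(b,r))\le\kappa r^{n-q}.$$

(ii) *Let $b\in\Sigma$, and let continuous mappings $h_k$ converge to $g$ uniformly near $b$. Then there are points $u_k\to b$ with $h_k(u_k)=0$ for all large $k$.*

**Proof.** (i) The constants implicit in $\lesssim$ and $\asymp$ will not depend on $b$, $r$ or $\epsilon$. Note that $J\asymp1$. Take a smooth $\rho\ge0$ with integral one and support in the unit ball of $\mathbb R^q$, and put $\rho_\epsilon(y)=\epsilon^{-q}\rho(y/\epsilon)$. For $b\in\Sigma$ and $0<\epsilon\le r$, define
$$\phi(x)=e^{-\|x-b\|/r},\qquad m(y)=\int\phi(x)\,\rho_\epsilon(g(x)-y)\,J(x)\,dx.$$

For a Lipschitz function $v$, write $[v]_i$ for the form $dg_1\wedge\dots\wedge dg_q\wedge\omega$ with $dg_i$ replaced by $dv$. By (F2), a cutoff and the exponential decay of $\phi$, we have $\int[\phi\,\rho_\epsilon(g-y)]_i=0$. Therefore
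$$\partial_im(y)=-\int\phi\,[\rho_\epsilon(g-y)]_i=\int\rho_\epsilon(g-y)\,[\phi]_i.$$
Since $\|\nabla\phi\|\le\phi/r$ and $J\ge1$, it follows that
$$\|\nabla m\|\lesssim m/r.$$

Let $\ell$ be a Lipschitz constant of $g$. By Gronwall's inequality, $m(y)\asymp m(0)$ on $B(0,(\ell+1)r)$. The integral of $m$ over this ball lies between $\int_{B(b,r)}\phi J$ and $\int_{\mathbb R^n}\phi J$, so it is $\asymp r^n$. In terms of the measure $\sigma_\epsilon=\rho_\epsilon(g)J\,dx$, we have shown that
$$\int e^{-\|x-b\|/r}\,d\sigma_\epsilon=m(0)\asymp r^{n-q}. \tag{3.1}$$

This gives $\sigma_\epsilon(B(b,r))\lesssim r^{n-q}$. Outside $B(b,Rr)$, the integrand in (3.1) is at most $e^{-R/2}e^{-\|x-b\|/(2r)}$. Apply (3.1) with $r$ and with $2r$, and fix $R$ large. We obtain $\sigma_\epsilon(B(b,Rr))\gtrsim r^{n-q}$. Thus
$$\sigma_\epsilon(B(b,r))\asymp r^{n-q}\qquad(b\in\Sigma,\ 0<\epsilon\le r/R). \tag{3.2}$$
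A local weak limit of the measures $\sigma_\epsilon$, along a sequence $\epsilon\to0$, is supported in $\Sigma$ and satisfies the same estimates for all $r$. By the density comparison theorem [16, Theorem 6.9], it is comparable to $\mathcal H^{n-q}$ on $\Sigma$. This proves (i).

(ii) Fix $U=B(b,r)$. We will find a $q$-dimensional closed disc in $U$ such that $g$ has no zero on its boundary and has nonzero degree on it. Then $h_k$ has a zero in $U$ for all large $k$. As $r$ can be arbitrarily small, this suffices.

Put $\rho_k=\rho_{\epsilon_k}$ for a sequence $\epsilon_k\to0$, and
$$\beta_k=\rho_k(g)\,dg_1\wedge\dots\wedge dg_q.$$
By (3.2), these forms are bounded in $L^1(U)$. If $R_k$ is the primitive of $\rho_k$ in the first variable, taken from $-\infty$, then $\beta_k=d(R_k\circ g)\wedge dg_2\wedge\dots\wedge dg_q$. So (F2) applies to products containing $\beta_k$.

*Step 1: $\beta_k$ does not tend to zero in the sense of distributions on $U$.* Suppose it does. We claim that so does every product $\gamma_k=\beta_k\wedge dv_1\wedge\dots\wedge dv_j$ with fixed Lipschitz functions $v_i$. Assume this for some $j$. Since $\gamma_k$ is bounded in $L^1(U)$, it also tends to zero against continuous test forms with compact support. Let $v$ be Lipschitz, $\chi\in C_c^\infty(U)$, and let $\tau$ be a constant form of the appropriate degree. By (F2),
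$$\int\chi\,\gamma_k\wedge dv\wedge\tau=-\int v\,\gamma_k\wedge d\chi\wedge\tau\to0.$$
The claim follows by induction. In particular $\beta_k\wedge\omega\to0$, which contradicts the lower estimate in (3.2) for $B(b,r/2)$.

*Step 2: choice of a slice.* By Step 1, we can split the coordinates as $x=(s,w)\in\mathbb R^q\times\mathbb R^{n-q}$, choose $\chi\in C_c^\infty(U)$ and pass to a subsequence so that the functions
$$N_k(w)=\int\chi\,\rho_k(g)\det\partial_sg\,ds$$
have integrals bounded away from zero. Put
$$U_w=\{s:(s,w)\in U\},\qquad P_k(w)=\int_{U_w}\rho_k(g)\,ds.$$
Both $N_k$ and $P_k$ are bounded in $L^1$.

Let $\tau_j$ be the product of all $dw_i$ with $i\ne j$. For a test function $\zeta(w)$, (F2) gives
$$\Big|\int N_k\,\partial_j\zeta\,dw\Big|=\Big|\int\chi\,\beta_k\wedge d\zeta\wedge\tau_j\Big|=\Big|\int\zeta\,\beta_k\wedge d\chi\wedge\tau_j\Big|\le\mathrm{const}\cdot\|\zeta\|_\infty.$$
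So the $N_k$ are bounded in $BV$ and have a common compact support. Along a further subsequence they converge, in $L^1$ and a.e., to a function $N$ with $\int N\ne0$.

By Fatou's lemma, $\liminf P_k(w)<\infty$ for a.e. $w$. By (i) and Eilenberg's inequality [16, Theorem 7.7], $g(\cdot,w)$ has finitely many zeros in $U_w$ for a.e. $w$. Fix $w$ with both properties and with $N_k(w)\to N(w)\ne0$. If $n=q$, there is no variable $w$, and the same conclusions follow from (i) and the boundedness of the numbers $N_k$ and $P_k$.

*Step 3: a nonzero degree.* Let $s_j$ be the zeros of $g(\cdot,w)$ in $U_w$, and $d_j$ their local degrees. Surround them by disjoint closed balls $V_j\subseteq U_w$ of small radius $\delta$. For large $k$, the integrand of $N_k(w)$ vanishes outside these balls. By (F3), $\int_{V_j}\rho_k(g)\det\partial_sg\,ds=d_j$. Hence
$$\Big|N_k(w)-\sum_j\chi(s_j,w)\,d_j\Big|\le\mathrm{const}\cdot\delta\,P_k(w),$$
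with a constant independent of $k$ and $\delta$. Take the lower limit in $k$ and let $\delta\to0$. We get $\sum_j\chi(s_j,w)d_j=N(w)\ne0$. So some $d_j\ne0$, and $V_j\times\{w\}$ is the required disc. □

The rows of $H\in L(X,\mathbb R^q)$ are denoted by $H_1,\dots,H_q$.

**Theorem 3.2.** (Open Mapping and Tangent Cone). *Let $h:X\to\mathbb R^q$ be continuous near $x_0$, with $h(x_0)=0$. Let $A$ be a polyconvex approximation of $h$ at $x_0$, for instance a compact approximation of zero length. Assume that*
$$0\notin\mathrm{co}\{H_1\wedge\dots\wedge H_q:H\in A\}. \tag{CQ}$$

(i) *There is $\gamma>0$ such that $B(0,\gamma t)\subseteq h(B(x_0,t))$ for all small $t>0$.*

(ii) *$T(h^{-1}(0),x_0)$ is the union of the zero sets of the tangent mappings of $h$. Each of these zero sets has Hausdorff dimension $n-q$.*

**Proof.** Condition (CQ) forces $q\le n$. By the separation theorem, there is a constant $(n-q)$-form $\omega$ such that the coefficient of $H_1\wedge\dots\wedge H_q\wedge\omega$ is at least $1$ on $A$. It is then at least $1$ on $A^{\rm pc}$. So Proposition 3.1 applies to every tangent mapping.

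If (i) fails, there are $t_k\to0^+$ and $y_k\to0$ such that $h_{t_k}-y_k$ has no zero in $B(0,1)$. A subsequence converges to a tangent mapping $g$, and $g(0)=0$. This contradicts Proposition 3.1(ii).

If $h_{t_k}(u_k)=0$ and $u_k\to u$, then a tangent mapping along a subsequence vanishes at $u$. The converse inclusion and the dimension statement follow from Proposition 3.1. □

**Example 3.3.** Let $X=\mathbb C^2$ and $g(z,v)=zv/\|(z,v)\|\in\mathbb C$, with $g(0)=0$. Let $h-g$ be any continuous mapping of order $o(\|x\|)$. The set $A=\{g'(x):\|x\|=1\}$ is an approximation of $h$ at $0$ by Euler's identity, and a polyconvex approximation by Proposition 2.2. On the unit sphere, the sum of the real Jacobian determinants of $g$ with respect to $z$ and to $v$ is
$$|g_z|^2-|g_{\bar z}|^2+|g_v|^2-|g_{\bar v}|^2=1-2|z|^2|v|^2\ge\tfrac12.$$
So (CQ) holds and Theorem 3.2 applies.

Since $g$ is even, $A=-A$ and $0\in\mathrm{co}A$. The surjectivity condition of [18] therefore fails, even for $h=g$.

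Furthermore, there is no real plane $E\subseteq X$ on which all elements of $A$ are invertible. Otherwise, by Hadamard's global inverse theorem, $g$ would be bi-Lipschitz on each plane $w+E$ with $w\notin E$, with uniform constants. Letting $w\to0$ would make the even mapping $g|_E$ injective. Hence coherent orientation cannot be applied to any square restriction of this system.

**Remark 3.4.** (i) In Example 2.4, $SO(2)$ satisfies (CQ), but $f$ is not open at $0$. So Theorem 3.2 fails for approximations of finite length.

(ii) Metric regularity of $g$ would not suffice in Proposition 3.1(ii). Consider the homogeneous extension of the Hopf mapping,
$$f(z,v)=\frac{(|z|^2-|v|^2,\ 2zv)}{\|(z,v)\|}\in\mathbb R\times\mathbb C,\qquad f(0)=0. \tag{3.3}$$
The mapping $g(z,v,t)=(f(z^2/|z|,v),t)$ from $\mathbb R^5$ to $\mathbb R^4$ preserves norms. It is a composition of Lipschitz mappings that are open at a linear rate. Its restriction to the unit sphere represents twice the generator of $\pi_4(S^3)=\mathbb Z/2$, and so is null-homotopic. Its only zero can therefore be removed by an arbitrarily small continuous perturbation.

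## 4. Necessary optimality conditions

Let $C\subseteq Y$ and $D\subseteq Z$ be closed convex cones with nonempty interior. For $F:X\to2^Y$, $G:X\to2^Z$ and $h:X\to\mathbb R^q$, consider
$$(\mathrm P):\qquad\min F(x)\quad\text{s.t.}\quad G(x)\cap-D\ne\emptyset,\quad h(x)=0.$$
For $q=0$ this is the problem of [14]. Let $x_0$ be feasible and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is a *local weak efficient solution* if $(F(x)-y_0)\cap-\mathrm{int}C=\emptyset$ for all feasible $x$ near $x_0$.

We begin with Lipschitz mappings.

**Proposition 4.1.** *Let $K\subseteq W$ be closed and convex with $0\in K$, let $e\in W$, and let $A\subseteq L(X,W)$ be compact. Let $g:X\to W$ be Lipschitz near $0$, with $g(0)=0$. Assume that*

(a) *$g(x)+\tau e\notin-K$ for all $x$ in a fixed neighborhood of $0$ and all $\tau>0$;*

(b) *for each $\delta>0$, $g'\in(A_\delta)^{\rm pc}$ a.e. in some neighborhood of $0$.*

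*Then there are $\Pi\in A^\wedge$ and $\lambda\in W^*\setminus\{0\}$, nonnegative on $K$, such that $\Pi(\lambda\wedge\eta)=0$ for all $\eta\in\Lambda W^*$.*

**Proof.** For small $\epsilon>0$, let $a=a_\epsilon$ minimize
$$\mathrm{dist}(g(x)+\epsilon^2e,-K)+\epsilon\|x\|$$
over a fixed small closed ball about $0$. Comparison with $x=0$ gives $\|a\|\le\epsilon\|e\|$, so $a$ is an interior point.

By (a), the distance function is differentiable at $g(a)+\epsilon^2e$. Its gradient $\lambda_\epsilon$ is a unit normal to $-K$ at a point that tends to $0$ with $\epsilon$. Since $g$ is Lipschitz, the function
$$p(x)=\langle\lambda_\epsilon,g(x)\rangle+2\epsilon\|x-a\|$$
has a strict local minimum at $a$.

Choose $r\in(0,\epsilon)$ and $c$ with $p(a)<c<\min_{\partial B(a,r)}p$. Put
$$V=\{x\in B(a,r):p(x)<c\},\qquad\Pi_\epsilon=\frac1{|V|}\int_V(g')^\#\,dx.$$
The function equal to $p-c$ on $V$ and to zero elsewhere is Lipschitz and has compact support. Apply (F2) to this function, to Lipschitz extensions of $\langle\xi_1,g\rangle,\dots,\langle\xi_k,g\rangle$, and to any $n-k-1$ coordinate functions. This shows that every coefficient of $dp\wedge(g')^\#\eta$ has integral zero over $V$, for every $\eta$. As $\|dp-\lambda_\epsilon g'\|\le2\epsilon$ a.e., we get
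$$\|\Pi_\epsilon(\lambda_\epsilon\wedge\eta)\|\le\mathrm{const}\cdot\epsilon\|\eta\|.$$

Let $(\Pi,\lambda)$ be a cluster point of $(\Pi_\epsilon,\lambda_\epsilon)$ as $\epsilon\to0$. By (b), $\Pi\in(A_\delta)^\wedge$ for all $\delta>0$, so $\Pi\in A^\wedge$. The functional $\lambda$ is a unit normal to $-K$ at $0$, so it is nonnegative on $K$. The last estimate gives the required identities. □

Now let $W=Y\times Z\times\mathbb R^q$. Let $\theta\in\Lambda W^*$ be the exterior product of the $q$ coordinate functionals of $\mathbb R^q$, with $\theta=1$ if $q=0$. Thus $(P,Q,H)^\#\theta=H_1\wedge\dots\wedge H_q$. The values of $F$ and $G$ may be large, since only a part $S$ of $F\times G$ has to be approximated.

**Theorem 4.2.** (Multiplier Rule with Minors). *Let $(x_0,y_0)$ be a local weak efficient solution of* (P), *let $z_0\in G(x_0)\cap-D$, and let $h$ be continuous near $x_0$. Let $S(x)\subseteq F(x)\times G(x)$ near $x_0$, and let $A$ be a polyconvex approximation of $(S,h)$ at $(x_0,(y_0,z_0,0))$. Then there is $\Pi\in A^\wedge$ for which one of the following holds.*

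(i) *$\Pi(\theta\wedge\eta)=0$ for all $\eta\in\Lambda W^*$.*

(ii) *There is $\lambda=(\varphi,\psi,\mu)\in C^*\times D^*\times\mathbb R^q$ with $(\varphi,\psi)\ne0$ and $\langle\psi,z_0\rangle=0$ such that*
$$\Pi(\lambda\wedge\eta)=0\quad\text{for all }\eta\in\Lambda W^*. \tag{4.1}$$

*Here $C^*$ and $D^*$ are the positive polar cones. The degenerate case* (i) *is impossible if $q=0$, or if the $\mathbb R^q$-components of the elements of $A$ satisfy* (CQ).

*If $(S,h)$ is single-valued and Lipschitz near $x_0$, and $A=\partial_B(S,h)(x_0)$, then one can always obtain* (ii) *with $\lambda\ne0$ in place of $(\varphi,\psi)\ne0$.*

**Proof.** Put $K=C\times(D+z_0)\times\{0\}$ and $e=(c,d,0)$, where $c\in\mathrm{int}C$ and $d\in\mathrm{int}D$. Then $K$ is closed and convex, and $0\in K$. If $\lambda=(\varphi,\psi,\mu)$ is nonnegative on $K$, then $\varphi\in C^*$, $\psi\in D^*$ and $\langle\psi,z_0\rangle\ge0$. As $z_0\in-D$, the last number is zero.

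Suppose that no $\Pi\in A^\wedge$ satisfies (i). Let $g=(g^F,g^G,g^h)$ be a tangent mapping of $(S,h)$ along some $t_k\to0^+$. We first show that
$$g^h(u)=0\ \Longrightarrow\ \text{there are }u_k\to u\text{ with }h(x_0+t_ku_k)=0\text{ for large }k. \tag{4.2}$$

This is trivial for $q=0$, so let $q\ge1$. Associate with $\Pi$ the list of all coefficients of $\Pi(\theta\wedge\eta)$, as $\eta$ runs through the standard basis of $\Lambda W^*$. The image of $A^\wedge$ is a compact convex set that misses $0$. By separation, there are basis forms $\eta_i$ and constant forms $\omega_i$ on $X$ such that
$$\sum_iL^\#(\theta\wedge\eta_i)\wedge\omega_i=J(L)\,dx,\qquad J(L)\ge1\quad\text{for all }L\in A^{\rm pc}.$$
Hence $g^h$ satisfies the assumptions of Proposition 3.1 with $\omega=\sum_i(g')^\#\eta_i\wedge\omega_i$. Part (ii) of that proposition, applied to $h_{t_k}$, gives (4.2).

Next suppose that $g(u)+\tau e\in-K$ for some $u$ and some $\tau>0$. Then
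$$g^F(u)\in-\mathrm{int}C,\qquad z_0+g^G(u)\in-\mathrm{int}D,\qquad g^h(u)=0.$$
Take $u_k$ as in (4.2), and $(y_k,z_k)\in S(x_0+t_ku_k)$. For large $k$,
$$y_k-y_0=t_k\big(g^F(u)+o(1)\big)\in-\mathrm{int}C,$$
$$z_k=(1-t_k)z_0+t_k\big(z_0+g^G(u)+o(1)\big)\in-D.$$
This contradicts weak efficiency.

So Proposition 4.1 applies to $g$. It yields $\Pi\in A^\wedge$ and $\lambda\ne0$, nonnegative on $K$, satisfying (4.1). If $(\varphi,\psi)=0$, then $\mu\ne0$ and $\theta=\lambda\wedge\eta_0$ for some $\eta_0$. Then (4.1) implies (i), which was excluded. This proves the alternative.

Taking $\eta=1$ in (i) gives $\Pi\theta=0$. This is impossible if $q=0$ or if (CQ) holds.

For the last assertion, apply Proposition 4.1 directly to $x\mapsto(S,h)(x_0+x)-(y_0,z_0,0)$. Assumption (a) follows from weak efficiency, and (b) from the definition of $\partial_B$. □

Pointwise compactness allows the space of variables to be infinite dimensional.

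**Corollary 4.3.** *Let $X$ be a normed space, with $Y$ and $Z$ finite dimensional, and let $x_0$, $y_0$, $z_0$, $h$ and $S$ be as in Theorem 4.2. Let $A\subseteq L(X,W)$ be compact in the topology of pointwise convergence. Assume that, for every finite dimensional subspace $E$, the set $A|_E$ is a polyconvex approximation of the restriction of $(S,h)$ to $x_0+E$. Then* (i) *or* (ii) *of Theorem 4.2 holds with $\Pi=\int_AL^\#\,d\nu$, for some Radon probability measure $\nu$ on $A$.*

**Proof.** For each $E$, Theorem 4.2 gives a finitely supported probability measure $\nu_E$ on $A$ and, in case (ii), a multiplier $\lambda_E$ of norm one. Order the subspaces by inclusion. Pass to a subnet along which the same case occurs, $\nu_E$ converges weakly*, and, in case (ii), $\lambda_E$ converges. The functions $L\mapsto(L^\#\eta)(u_1,\dots,u_k)$ are continuous on $A$, so the identities pass to the limit. If the limiting multiplier has $(\varphi,\psi)=0$, then (i) holds as before. □

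**Remark 4.4.** (i) With $\Pi=\sum_j\alpha_jL_j^\#$, condition (4.1) becomes (1.1). For finite $A$ and fixed $\lambda$, it is a linear system for the weights. For a singleton $A$, Theorem 4.2 is the classical Fritz John rule.

(ii) For $q=0$, the case $\eta=1$ shows that for every $u$ some $j$ satisfies $\langle\lambda,L_ju\rangle\ge0$. This is the inequality of [14, Theorem 3.4], now with a multiplier independent of $u$. That theorem, on the other hand, allows unbounded approximations and infinite dimensional $Y$ and $Z$.

(iii) In Example 2.4, the origin is weak efficient for $C=\mathbb R^2_+$. Since the determinant equals $1$ on $SO(2)$, condition (4.1) fails for this set and every $\lambda\ne0$. So the rule does not extend to approximations of finite length.

**Example 4.5.** Let $f=(f_1,\zeta):\mathbb C^2\to\mathbb R\times\mathbb C=\mathbb R^3$ be given by (3.3), and let $C=\mathbb R^3_+$. Consider the unconstrained problem with $F(x)=S(x)+C$, where $S(x)$ is any nonempty subset of the closed ball with center $f(x)$ and radius $\|x\|^2$. The set $A=\{f'(x):\|x\|=1\}$ is both a strong and a polyconvex approximation of $S$ at $(0,0)$.

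Since $f$ is even, $A=-A$. So the inequality of [14, Theorem 3.4] and the convexified rule hold with every multiplier. The maximal minors have order three and change sign with the matrix, so (CQ) fails for $f$. None of these tests rejects the origin.

On the unit sphere, however,
$$\frac{\partial f_1}{\partial z}\frac{\partial\zeta}{\partial v}-\frac{\partial f_1}{\partial v}\frac{\partial\zeta}{\partial z}=1+2|z|^2|v|^2\ge1.$$
The real part of the left side is a linear combination of minors of order two containing the first row. Hence (4.1) fails for $\lambda=(1,0,0)$. For each rotation $R$ of $\mathbb R^3$ there is a linear isometry $U$ of $\mathbb R^4$ with $R\circ f=f\circ U$. So (4.1) fails for every $\lambda\ne0$, and Theorem 4.2 rejects the origin.

Only the set $A$ was used. The same conclusion therefore holds for every continuous mapping with a finite approximation contained in a sufficiently small neighborhood of $A$.

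Finally, we show that (1.1) contains every identity that can be imposed on the weights of the convexified rule. This is so even for finite approximations and problems without constraints.

**Theorem 4.6.** (Maximality of the Rule). *Let $\lambda\in Y^*\setminus\{0\}$, and let $N:L(X,Y)\to\mathbb R$ be an arbitrary function. The following are equivalent.*

(i) *Whenever $f:X\to Y$ is continuous, $\lambda f$ has a local minimum at $0$, and $\{L_j\}$ is a finite approximation of $f$ at $0$, there are convex weights $\alpha_j$ with*
$$\sum_j\alpha_j\,\lambda L_j=0,\qquad\sum_j\alpha_jN(L_j)=0.$$

(ii) *$N(L)$ is a linear combination of coefficients of forms $L^\#(\lambda\wedge\eta)$, with $\eta\in\Lambda Y^*$.*

**Proof.** That (ii) implies (i) follows from Theorems 2.3 and 4.2, with $C=\{y:\langle\lambda,y\rangle\ge0\}$ and no constraints.

Assume (i). Choose coordinates in which $\lambda$ is the first coordinate functional, and write $L=(a,Q)$, where $a$ is the first row. The linear mapping $f=(0,Q)$ gives $N(0,Q)=0$.

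For $a\ne0$, $s>0$ and a vector $w$, consider
$$f(x)=\begin{cases}(ax,\ Qx),&\text{if }ax\ge0,\\ (-s\,ax,\ Qx+(ax)w),&\text{if }ax\le0.\end{cases}$$
The first identity in (i) determines the two weights. The second then gives
$$N(-sa,\,Q+w\otimes a)=-sN(a,Q).$$
It follows that $N(ta,Q)=tN(a,Q)$ for all real $t$, and that
$$N(a,Q+w\otimes a)=N(a,Q). \tag{4.3}$$

For linearly independent $a$ and $a'$, take $f(x)=(\max\{ax,\,a'x,\,-(a+a')x\},\,Qx)$. The three weights must be equal, so $N(a+a',Q)=N(a,Q)+N(a',Q)$. Thus $N$ is linear in the first row:
$$N(a,Q)=\langle a,b(Q)\rangle\quad\text{for some }b(Q)\in X.$$

Fix $Q$ and $w$, and put $v(c)=b(Q+w\otimes c)-b(Q)$ for $c\in X^*$. By (4.3), $\langle c-c',v(c)-v(c')\rangle=0$ for all $c,c'$. Hence $\langle c,v(c)\rangle=0$ and $\langle c',v(c)\rangle=-\langle c,v(c')\rangle$. The last equality shows that $v$ is linear. Consequently, for every real $\tau$,
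$$N(a+t\tau c,\ Q+tw\otimes c)=\langle a+t\tau c,\ b(Q)+tv(c)\rangle$$
is affine in $t$, because the coefficient of $t^2$ is $\tau\langle c,v(c)\rangle=0$.

Every rank-one matrix has the form $(\tau c,w\otimes c)$. By (F4), $N$ is a constant plus a linear combination of minors. The terms that do not contain the first row add up to $N(0,Q)=0$. The remaining minors are coefficients of forms $L^\#(\lambda\wedge\eta)$, which proves (ii). □
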